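\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}

\title{A Short Proof of the Power of SVD\\ in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest spectral clustering algorithm projects the columns of the adjacency matrix onto its top $k$ eigenvectors and groups them by distance. Mao and Zhang (NeurIPS 2023) proved that this vanilla-SVD algorithm recovers every cluster in the symmetric stochastic block model, even when $k$ grows with $n$. Their proof approximates the projection by a polynomial and estimates powers of the noise matrix entry by entry.

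We give a proof of about a page. It removes the noise at a single vertex and compares the two resulting projections by three short inequalities. The proof also removes a factor $\log^6 n$ from the hypothesis. Thus, in the symmetric model, vanilla-SVD succeeds under the condition that Vu obtained for an algorithm with sample splitting.
\end{abstract}

\section{Introduction}

High-dimensional data are often projected onto a few leading singular vectors before they are clustered. One expects the projection to keep the signal and discard most of the noise. This is hard to prove for every data point at once, because the projection is computed from the same noise that it should discard. We study the question in a standard test case, the stochastic block model (SBM) \cite{HLL83}.

\paragraph{Stochastic block model}
In the symmetric model $\mathsf{SSBM}(V,n,k,p,q)$, where $p>q$, each of the $n$ vertices in $V$ joins one of the clusters $V_1,\dots,V_k$ uniformly and independently. Each pair of vertices then becomes an edge independently, with probability $p$ inside a cluster and $q$ between clusters. We observe the adjacency matrix $\wh G$ and must find the clusters. As in \cite{MZ23}, diagonal entries are sampled by the same rule; Remark~\ref{rem:loops} treats graphs without loops.

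\paragraph{SBM as a signal-plus-noise model}
Given the partition, write $\wh G=G+E$ with $G=\Ex[\wh G]$. The column $G_u$ depends only on the cluster of $u$. The noise $E$ is symmetric, and its entries on and above the diagonal are independent centered Bernoulli variables of variance at most
\[
  \sigma^2:=\max\{p(1-p),\,q(1-q)\}.
\]

\subsection{Motivations: A Simple Analysis for a Simple Algorithm}

McSherry \cite{McS01} and Vu \cite{Vu18} make the projection independent of the noise by splitting the graph: one part supplies a subspace, and another part is projected onto it. Vu left open the analysis of the algorithm without splitting.

Mao and Zhang \cite{MZ23} settled the symmetric case. They locate the eigenvalues of $G$, build a polynomial of degree about $2\log n$ that imitates the projection, and expand it in $G$ and $E$. The resulting terms are bounded with a concentration inequality of Mukherjee and Zhang \cite{MuZ22} for entries of matrices $E^tS$. Our aim is to show that none of these steps is needed. The two probabilistic estimates in Vu's analysis of the split algorithm already suffice for the vanilla one.

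\subsection{Our Results}

Let $P$ be the orthogonal projection onto the top $k$ eigenvectors of $\wh G$. Following \cite{Vu18,MZ23}, call a map $\rho:V\to\R^n$ \emph{clear-cut} if, for some $\Delta>0$, the distance $\norm{\rho(u)-\rho(v)}$ is at most $\Delta/4$ within clusters and at least $\Delta$ between clusters. The routine $\mathtt{ClusterByDistance}$ reads off the partition from such a map, for instance by deleting the $k-1$ longest edges of a minimum spanning tree.

\begin{algorithm}[h]
\caption{Vanilla-SVD}\label{algo:svd}
\KwIn{the adjacency matrix $\wh G$ and the number of clusters $k$}
1. Set $\rho(u):=P\wh G_u$ for all $u\in V$.

2. Return the partition that $\mathtt{ClusterByDistance}$ finds from $\rho$.
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C>0$ such that, whenever
\[
  \sigma^2\ge \frac{C\log n}{n}
  \qquad\text{and}\qquad
  n\ge Ck\left(\frac{\sigma\sqrt k+\sqrt{\log n}}{p-q}\right)^2,
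\]
Algorithm~\ref{algo:svd} recovers all clusters of $\mathsf{SSBM}(V,n,k,p,q)$ with probability at least $1-3n^{-2}$.
\end{theorem}

The main theorem of \cite{MZ23} is this statement with $\sqrt{kp}\,\log^6 n$ in place of $\sigma\sqrt k$, and with probability $1-O(n^{-1})$. Since $\sigma^2\le p$, it follows from Theorem~\ref{thm:main}.

\subsection{Comparison with Existing Analyses}

\paragraph{Leave-one-out approaches}
The device we use is well known; see Abbe, Fan, Wang and Zhong \cite{AFWZ20} and Chen, Chi, Fan and Ma \cite[Chapter 4]{CCFM21}. From this literature we take three ideas: erase the noise in one row and column, apply the Davis--Kahan theorem to that change alone, and exploit the fact that the modified row is noiseless.

Those analyses estimate the eigenvectors themselves. They align eigenbases by rotations, control all rows of each auxiliary eigenbasis, and close a system of inequalities in which the unknown error appears on both sides. Their general bounds also involve the condition number of $G$, which here is about $1+kq/(p-q)$. Our argument has no rotations and no such system, needs only one row of the auxiliary eigenbasis, and never uses the largest eigenvalue of $G$.

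\paragraph{Comparison with \cite{ZZ24}}
The closest argument we know is that of Zhang and Zhou for mixture models. They also bound the projected noise of a data point by its leave-one-out counterpart, and Lemmas~\ref{lem:approx} and~\ref{lem:noise} below are analogues of their Theorem~2.2 and inequality~(20). They delete one column, which does not give independence in a symmetric matrix. Moreover, their Theorem~2.2 is a Frobenius norm bound that, for balanced clusters and rank $k$, has $k/\sqrt n$ where we need $\sqrt{k/n}$. It is derived from a separate perturbation theorem, whereas Lemma~\ref{lem:approx} is proved directly in a few lines.

\paragraph{Other row-wise bounds}
Lei \cite[Section 5.3]{Lei19} derives exact recovery with growing $k$ from a general $\ell_{2\to\infty}$ perturbation theory. For a fixed ratio $p/q$, the condition obtained there for the adjacency matrix is $np\gtrsim k^4+k^3\log n$. This reaches sparser graphs than Theorem~\ref{thm:main} when $k$ is small, but requires $k=O(n^{1/4})$. Mehrotra, Tran, Vu and Zampetakis \cite{MTVZ26} bound the row-wise error of a truncated SVD by contour expansion; in rank $k$ their main estimate carries a factor $k^{3/2}\log^4 n$. Apart from \cite{MZ23}, we know of no earlier proof that covers the whole range of the Mao--Zhang theorem.

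\paragraph{Regarding parameters in Theorem~\ref{thm:main}}
Our hypothesis is Vu's Condition~1 \cite{Vu18} specialized to the symmetric model. For constant $p$ and $q$ it allows $k$ to be as large as a small constant times $\sqrt n$. This confirms the expectation in \cite{MZ23} that the factor $\log^6 n$ can be removed.

\subsection{Proof Outline and Technical Contributions}

Let $s_u$ be the size of the cluster of $u$. It is enough to show that each $\rho(u)$ is close to $G_u$. As in \cite{McS01,Vu18,MZ23}, we start from
\begin{equation}\label{eq:decomp}
  \norm{\rho(u)-G_u}\le
  \underbrace{\norm{PE_u}}_{\text{noise term}}+
  \underbrace{\norm{(I-P)G_u}}_{\text{deviation term}}.
\end{equation}
Let $\eta=O(\sigma\sqrt n)$ be an upper bound on the operator norm of $E$.

\paragraph{Upper bound of the deviation term}
The column $G_u$ occurs $s_u$ times in $G$. Hence $G_u=Gm$, where $m$ is the vector of length $1/\sqrt{s_u}$ that averages over the cluster. The known bound $2\eta/\sqrt{s_u}$ follows at once.

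\paragraph{Upper bound of the noise term}
Let $Q$ be the projection that the algorithm would compute if row and column $u$ were free of noise. We prove the deterministic inequality
\begin{equation}\label{eq:key}
  \norm{PE_u}\le 2\norm{QE_u}+\frac{2\eta}{\sqrt{s_u}}.
\end{equation}
Since $Q$ has rank $k$ and is independent of $E_u$, the first term is $O(\sigma\sqrt k+\sqrt{\log n})$ with high probability.

\paragraph{Technical contribution}
Our contribution is inequality \eqref{eq:key} and its short proof. It says that the dependence between $P$ and $E_u$ costs only a factor $2$ and a second copy of the deviation bound. The proof needs just one fact about the entries of $Q$, namely that column $u$ is short, and the same vector $m$ supplies it.

\subsection{Discussion and Future Directions}

The proof does not need clusters of nearly equal size. It also extends to general edge probabilities, provided that the nonzero eigenvalues of $G$ dominate the noise (Remark~\ref{rem:general}). This partly answers a question in \cite{MZ23}. Vu's split algorithm needs no such eigenvalue assumption, and our argument does not decide whether vanilla-SVD can do without it in the general SBM.

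\section{Preliminaries}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $A_u$ for column $u$ of $A$, and $\one_S$ for the indicator vector of a set $S$. The \emph{top-$k$ projection} of a symmetric matrix is the orthogonal projection onto the eigenvectors of its $k$ largest eigenvalues, with ties broken by a fixed rule. Logarithms are natural, and $n\ge3$.

Besides Weyl's inequality and the Chernoff bound, we quote two standard results. Both are also used in \cite{Vu18}, and \cite{MZ23} uses the first and a corollary of the second.

\begin{proposition}[Norm of a random matrix; {\cite[Lemma 8]{Vu18}}, see also \cite{BvH16}]\label{prop:norm}
There is an absolute constant $C_0\ge1$ with the following property. Let $E$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Bernoulli variables of variance at most $\sigma^2$, where $\sigma^2\ge C_0\log n/n$. Then $\Pr[\norm E>C_0\sigma\sqrt n]\le n^{-3}$.
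\end{proposition}

\begin{proposition}[Talagrand's inequality; {\cite[Theorem 6.10]{BLM13}}]\label{prop:convex}
Let $X\in[0,1]^n$ have independent coordinates, and let $f:\R^n\to\R$ be convex and $1$-Lipschitz. Then $\Pr[f(X)>\Ex f(X)+t]\le \exp(-t^2/2)$ for all $t>0$.
\end{proposition}

\begin{definition}
For $\eta>0$, a symmetric matrix is \emph{$\eta$-gapped} if $k$ of its eigenvalues are at least $2\eta$ and all others lie in $[-\eta,\eta]$.
\end{definition}

The top $k$ eigenvectors of such a matrix $A$ are also its top $k$ singular vectors. By the spectral theorem, its top-$k$ projection $P$ satisfies
\begin{equation}\label{eq:gap}
  PA=AP,\qquad \norm{(I-P)A}\le\eta,\qquad \norm{PAx}\ge2\eta\norm{Px}\quad\text{for all }x.
\end{equation}
We need the following case of the Davis--Kahan theorem, and include its usual proof.

\begin{proposition}[\cite{DK70}]\label{prop:dk}
If $A$ and $B$ are $\eta$-gapped, with top-$k$ projections $P$ and $Q$, then $\eta\norm{P(I-Q)}\le\norm{(A-B)Q}$.
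\end{proposition}

\begin{proof}
Put $X=(I-P)Q$, so that $AX-XB=(I-P)(A-B)Q$. By \eqref{eq:gap}, $\norm{AX}\le\eta\norm X$ and $\norm{XB}=\norm{QB(I-P)}\ge2\eta\norm X$. Hence $\eta\norm X\le\norm{(A-B)Q}$. Finally, let $U,W\in\R^{n\times k}$ be orthonormal bases for the ranges of $P$ and $Q$. Both $\norm X^2$ and $\norm{P(I-Q)}^2$ equal $1-\tau^2$, where $\tau$ is the least singular value of the square matrix $U^\top W$.
\end{proof}

\section{Analysis of Vanilla SVD Algorithm}

Fix the partition and a vertex $u\in V_\ell$. Lemmas~\ref{lem:dev}--\ref{lem:noise} are deterministic. They assume that, for some $\eta>0$,
\begin{equation}\label{eq:assume}
  \norm E\le\eta\qquad\text{and}\qquad (p-q)\min_i|V_i|\ge3\eta.
\end{equation}
The matrix $G=(p-q)\sum_i\one_{V_i}\one_{V_i}^\top+q\one_V\one_V^\top$ has only $k$ distinct columns. Its first summand has the $k$ eigenvalues $(p-q)|V_i|$, and its second is positive semidefinite. So $k$ eigenvalues of $G$ are at least $3\eta$, and the rest are zero. By Weyl's inequality, \emph{$G+F$ is $\eta$-gapped for every symmetric $F$ with $\norm F\le\eta$}. In particular, $\wh G$ is $\eta$-gapped.

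Let $e=\one_{\{u\}}$ and $m=\one_{V_\ell}/s_u$. Then
\[
  Ge=Gm=G_u,\qquad \norm m=1/\sqrt{s_u},\qquad \norm{E_u}=\norm{Ee}\le\eta.
\]

\begin{lemma}[Deviation term; \cite{McS01,Vu18}]\label{lem:dev}
Under \eqref{eq:assume}, $\norm{(I-P)G_u}\le2\eta/\sqrt{s_u}$.
\end{lemma}

\begin{proof}
We have $(I-P)G_u=(I-P)\wh Gm-(I-P)Em$. By \eqref{eq:gap} and \eqref{eq:assume}, each term has norm at most $\eta\norm m$.
\end{proof}

\subsection{An Approximation of $P$}

Let $D=I-ee^\top$. Then $E':=DED$ is $E$ with row and column $u$ set to zero. Let $Q$ be the top-$k$ projection of $B:=G+E'$.

\begin{lemma}[Leave-one-out approximation]\label{lem:approx}
Under \eqref{eq:assume}, $\eta\norm{P(I-Q)}\le\norm{QE_u}+2\eta/\sqrt{s_u}$.
\end{lemma}

\begin{proof}
Since $\norm{E'}\le\norm E\le\eta$, the matrix $B$ is $\eta$-gapped. From $Gm=Ge$ and $E'e=0$ we get $B(m-e)=E'm$. So \eqref{eq:gap}, applied to $B$, gives
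\begin{equation}\label{eq:short}
  \norm{Qe}\le\norm m+\norm{Q(m-e)}\le\norm m+\frac{\norm{QE'm}}{2\eta}\le\frac{2}{\sqrt{s_u}}.
\end{equation}
Next, $\wh G-B=(I-D)E+DE(I-D)=eE_u^\top+(DE_u)e^\top$. By Proposition~\ref{prop:dk} and \eqref{eq:short},
\[
  \eta\norm{P(I-Q)}\le\norm{(\wh G-B)Q}\le\norm{QE_u}+\norm{DE_u}\,\norm{Qe}\le\norm{QE_u}+\frac{2\eta}{\sqrt{s_u}}.\qedhere
\]
\end{proof}

\subsection{The Upper Bound of the Noise Term}

\begin{lemma}[Noise term]\label{lem:noise}
Under \eqref{eq:assume}, $\norm{PE_u}\le2\norm{QE_u}+2\eta/\sqrt{s_u}$.
\end{lemma}

\begin{proof}
We have $\norm{PE_u}\le\norm{PQE_u}+\norm{P(I-Q)E_u}\le\norm{QE_u}+\eta\norm{P(I-Q)}$. Now apply Lemma~\ref{lem:approx}.
\end{proof}

It remains to bound $\norm{QE_u}$, which we do as in \cite[Lemma 7]{Vu18}. Here we neither assume nor condition on \eqref{eq:assume}.

\begin{lemma}[Independent projection]\label{lem:indep}
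For every fixed partition and every vertex $u$,
\[
  \Pr\bigl[\norm{QE_u}>\sigma\sqrt k+\sqrt{6\log n}\bigr]\le n^{-3}.
\]
\end{lemma}

\begin{proof}
Condition on the entries of $E$ outside row and column $u$. This fixes $Q$ and leaves the distribution of $E_u$ unchanged. The coordinates of $E_u$ are independent and centered, so
\[
  \Ex\norm{QE_u}^2=\sum_vQ_{vv}\,\Ex[E_{vu}^2]\le\sigma^2\operatorname{tr}Q=\sigma^2k.
\]
Hence $\Ex\norm{QE_u}\le\sigma\sqrt k$. Apply Proposition~\ref{prop:convex} with $X=\wh G_u$, $f(x)=\norm{Q(x-G_u)}$ and $t=\sqrt{6\log n}$.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1=4C_0+5$, $C=(16C_1)^2$ and $s=n/(2k)$. The hypothesis on $n$ gives
\begin{equation}\label{eq:Delta}
  \Delta:=(p-q)\sqrt s\ \ge\ 8C_1\bigl(\sigma\sqrt{n/s}+\sqrt{\log n}\bigr).
\end{equation}
It also gives $n/k\ge C\log n\ge24\log n$. By the Chernoff bound, every cluster has at least $s$ vertices, except with probability $k\exp(-n/(8k))\le n^{-2}$. Fix a partition with this property.

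Put $\eta=C_0\sigma\sqrt n$. By \eqref{eq:Delta}, $(p-q)s\ge8C_1\sigma\sqrt n\ge3\eta$. By Proposition~\ref{prop:norm}, Lemma~\ref{lem:indep} and a union bound, with probability at least $1-2n^{-2}$, condition \eqref{eq:assume} holds and every vertex $u$, with its own projection $Q$, satisfies $\norm{QE_u}\le\sigma\sqrt k+\sqrt{6\log n}$. On this event, insert Lemmas~\ref{lem:dev} and~\ref{lem:noise} into \eqref{eq:decomp}. Since $k\le n/s$, we obtain for all $u$
\begin{equation}\label{eq:error}
  \norm{\rho(u)-G_u}\le2\sigma\sqrt k+2\sqrt{6\log n}+\frac{4\eta}{\sqrt s}
  \le C_1\bigl(\sigma\sqrt{n/s}+\sqrt{\log n}\bigr).
\end{equation}
By \eqref{eq:Delta}, this is at most $\Delta/8$.

If $u$ and $v$ share a cluster, then $G_u=G_v$, so $\norm{\rho(u)-\rho(v)}\le\Delta/4$. Otherwise $\norm{G_u-G_v}=(p-q)\sqrt{s_u+s_v}\ge\sqrt2\,\Delta$, so $\norm{\rho(u)-\rho(v)}\ge(\sqrt2-\frac14)\Delta\ge\Delta$. Thus $\rho$ is clear-cut, and Algorithm~\ref{algo:svd} returns the hidden partition. The total failure probability is at most $3n^{-2}$.
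\end{proof}

\begin{remark}[Graphs without loops]\label{rem:loops}
Setting the diagonal of $\wh G$ to zero changes $E$ by a diagonal matrix of norm at most $1$, and $Q$ remains independent of the edges at $u$. The bounds on $\norm E$ and $\norm{QE_u}$ therefore grow by at most $1$, which affects only the constants.
\end{remark}

\begin{remark}[Other block models]\label{rem:general}
The randomness of the partition was used only to bound cluster sizes from below. The conclusion thus holds for every fixed partition whose smallest cluster size $s$ satisfies \eqref{eq:Delta}, provided that $\sigma^2\ge C_0\log n/n$.

More generally, allow any edge probability for each pair of clusters, let $\sigma^2\ge C_0\log n/n$ bound the variances, and order eigenvalues by absolute value, as the SVD does. Suppose that $G$ has $k$ eigenvalues of absolute value at least $3C_0\sigma\sqrt n$. Property \eqref{eq:gap} does not depend on the signs of the large eigenvalues, so the same proof gives \eqref{eq:error}. The map $\rho$ is then clear-cut whenever distinct columns of $G$ are at distance at least $10C_1(\sigma\sqrt{n/s}+\sqrt{\log n})$.
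\end{remark}

\end{document}
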